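# The Complexity of Covering the Convex Hull of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N_\epsilon(A)$ be the least number of cubes of radius $\epsilon$ that cover the convex hull of the columns of an $n$-by-$n$ matrix $A$. We determine how far the mere existence of a small cover helps in finding one. For every matrix, an $\epsilon$-net can be constructed in time polynomial in $n$ and $N_\delta(A)$, where $\delta=\Omega(\epsilon/\log\log n)$. Under the Exponential Time Hypothesis this loss of scale is optimal. It is optimal also for the main applications of nets, namely quadratic optimization and approximate Nash equilibria of near-optimal welfare. Under the same hypothesis, the least radius at which $n$ cubes cover the hull has approximation threshold $\Theta(\log\log n)$, and approximating it within a large constant factor $R$ takes time $n^{(\log n)^{\Theta(1/R)}}$.

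**Keywords and phrases** Cover number, Approximation algorithms, Hardness of approximation, Approximate Nash equilibria, Exponential Time Hypothesis

## 1 Introduction

Suppose that we want to maximize $p^TAq$, where $A$ is an $m$-by-$n$ matrix and $p,q$ are probability vectors obeying some linear constraints. Once the vector $Aq$ has been guessed approximately, what remains is a linear program. It is therefore enough to list an *$\epsilon$-net* for $A$: a set $S\subseteq\mathbb R^m$ that comes within $\ell_\infty$ distance $\epsilon$ of every point of $\mathrm{conv}(A)$, the convex hull of the columns. The least size of such a set is the *cover number* $N_\epsilon(A)$.

Alon, Lee and Shraibman [2], following their work with Vempala [3], used this quantity to unify several approximation algorithms, including that of Lipton, Markakis and Mehta [18] for Nash equilibria. They bounded it in terms of VC dimension, approximate rank and the $\gamma_2$ norm. Barman [6] later constructed small nets for sparse matrices. Each of these bounds needs its own enumeration procedure, and a bound need not come with one. For instance, small approximate rank implies a small cover, but the construction in [3] must be handed the approximating matrix, a difficulty pointed out in [2]. For general convex bodies, Dadush [10] builds nets in time $2^{O(m)}$ times the optimal size, which is too slow here.

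This paper asks whether a small cover number is *by itself* enough for an efficient algorithm. The answer is that it is, provided the cover is small at a somewhat finer scale, and we find the exact order of that scale. For every integer $L\ge1$, we construct an $\epsilon$-net of size at most $N=N_{\epsilon/(15L)}(A)$ in time
$$N^{\lceil(\log 2m)^{1/L}\rceil+2}\cdot\mathrm{poly}$$
(Theorem 3). Taking $L$ about $\log\log m$ gives time $N^4\cdot \mathrm{poly}$. The algorithm needs no information about why the cover number is small.

Our main result is that this tradeoff is optimal under the Exponential Time Hypothesis (ETH). It is easiest to state for
$$r_N(A)=\inf\{\epsilon>0: N_\epsilon(A)\le N\},$$
the optimum of the $N$-center problem on the polytope $\mathrm{conv}(A)$. For a finite set of points this problem has a 2-approximation [13]. For the convex hull, Corollary 4 and Theorem 9 give the following under ETH, where $m=n=N$ and the entries have $O(\log n)$ bits.

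- For every large constant $a$, the best approximation ratio for $r_n(A)$ in time $O(n^a)$ is $\Theta(\log\log n/\log a)$.
- For every large constant $R$, the time needed to achieve ratio $R$ is $n^{(\log n)^{\Theta(1/R)}}$.

The same lower bounds hold for quadratic optimization and for approximate Nash equilibria of near-optimal welfare, even for algorithms that never build a net (Theorem 10). Quasi-polynomial lower bounds in terms of $n$ are known for these two problems [1, 8], and Golowich [12] recently obtained the sharp dependence on $\epsilon$ for free games. Such bounds are consistent with a running time polynomial in the cover number, which is itself $n^{\Theta(\log n)}$ for most sign matrices [2]. We need instances that are much harder than their covers are large.

The algorithm is a short adaptation of Indyk's nearest neighbor structure for $\ell_\infty$ [15]. Andoni, Croitoru and Pătraşcu [5] showed that Indyk's tradeoff is optimal among decision trees, whereas our lower bound concerns arbitrary algorithms. The hard matrix is an average of nested 0/1 matrices, so that shortening a description merely shifts the terms of the average. We borrow this device from OpenAI's counterexample to the duality conjecture for metric entropy [19]. The new point is to make such a compression valid exactly when a given formula is unsatisfiable. Other borrowed ingredients are credited where they appear.

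Logarithms are to base 2, distances are in $\ell_\infty$, and algorithms are deterministic. Inputs are rational, and $\mathrm{poly}$ denotes a fixed polynomial in the length of the input, with $L$ written in unary.

## 2 Algorithmic Applications

We start with the two problems to which both our upper and lower bounds apply. Write $\Delta_n$ for the set of probability vectors in $\mathbb R^n$.

In *quadratic optimization with error $\epsilon$* we are given $A$ and nonempty polytopes $P\subseteq\Delta_m$ and $Q\subseteq\Delta_n$, described by linear inequalities. We must find $p\in P$ and $q\in Q$ for which $p^TAq$ is within $\epsilon$ of the maximum.

For a game with payoff matrices $A,B\in[-1,1]^{m\times n}$, a pair $(p,q)\in\Delta_m\times\Delta_n$ is an *$\epsilon$-Nash equilibrium* if
$$p^TAq\ge\max_i(Aq)_i-\epsilon\qquad\text{and}\qquad p^TBq\ge\max_j(p^TB)_j-\epsilon .$$
Its *welfare* is $p^T(A+B)q$. The *best Nash problem with error $\epsilon$* asks for an $\epsilon$-Nash equilibrium of welfare at least $W^*-\epsilon$, where $W^*$ is the largest welfare of an exact equilibrium.

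The next statement is the scheme of [2, 3], with the welfare added as an objective.

► **Theorem 1.** *Given an $\epsilon/2$-net $S$ for $A$, quadratic optimization with error $\epsilon$ reduces to solving $|S|$ linear programs. The same holds for the best Nash problem, given an $\epsilon/2$-net for $A+B$.*

**Proof.** For each $u\in S$, maximize $p^Tu$ over $p\in P$ and $q\in Q$ with $\|Aq-u\|_\infty\le\epsilon/2$, and keep the best solution. On feasible pairs the objective is within $\epsilon/2$ of $p^TAq$, and an optimal pair is feasible for some $u$.

For a game, use $A+B$ in place of $A$ and add the constraint
$$p^Tu\ \ge\ \max_i(Aq)_i+\max_j(p^TB)_j-\epsilon/2 .$$
For every feasible pair, the two players' gains from deviating sum to at most $\epsilon$. Every exact equilibrium is feasible for some $u$. The welfare guarantee follows as before. ◀

## 3 Constructing $\epsilon$-Nets for an Arbitrary Matrix

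The algorithm works for any nonempty bounded set $K\subseteq\mathbb R^m$ that has a *box oracle*. Given a product $Q$ of closed, possibly unbounded, intervals, the oracle returns a point of $K\cap Q$ or reports that there is none. For $K=\mathrm{conv}(A)$ this is a linear program. Nets for $K$ and the number $N_\delta(K)$ are defined as for matrices.

### 3.1 Finding an Uncovered Point

We build the net greedily, so the task is to find a point of $K$ that is far from the points chosen so far. The procedure in Figure 1 does this using Indyk's dichotomy [15]: a finite set either has a good cut along some coordinate, or is concentrated near its median.

Fix $\delta>0$, an integer $L\ge1$ and a nonempty finite set $S\subseteq\mathbb R^m$. Put
$$g=3\delta,\qquad \Lambda=\min\{2m,2|S|\},\qquad \rho=\lceil(\log\Lambda)^{1/L}\rceil .$$

> $\mathrm{Search}(Q,U)$, for a box $Q$ and a set $U\subseteq S$:
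>
> 1. If $U=\emptyset$, call the oracle on $Q$. If it returns a point, report that point and stop the whole search. Otherwise return.
> 2. For each $i$, choose a median $z_i$ among the values $u_i$, $u\in U$. Consider the $2m$ functions $y(x)=\pm(x_i-z_i)$. For each of them and $0\le j\le L$, let $U_j=\{u\in U:y(u)>2jg\}$ and $p_j=|U_j|/|U|$.
> 3. If $p_{j+1}\ge p_j^\rho>0$ for some $y$ and some $j<L$, fix one such choice. Run $\mathrm{Search}(Q\cap\{y\ge(2j+1)g\},\,U_j)$ and $\mathrm{Search}(Q\cap\{y\le(2j+1)g\},\,U\setminus U_{j+1})$.
> 4. Otherwise, for each $y$, run $\mathrm{Search}(Q\cap\{y\ge(2L+1)g\},\,U_L)$.

■ **Figure 1** Searching for a point of $K$ far from $S$.

► **Lemma 2.** *The procedure $\mathrm{Search}(\mathbb R^m,S)$ makes $O(m|S|^\rho)$ recursive calls. A reported point lies in $K$ and has distance at least $3\delta$ from $S$. If no point is reported, then $S$ is a $15L\delta$-net for $K$.*

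**Proof.** In every call, each point of $S\setminus U$ has distance at least $g$ from each point of $Q$. Indeed, whenever a point is removed from $U$, its $y$-value is at distance at least $g$ from all $y$-values in the new box. This proves the assertion about a reported point.

Suppose that step 4 is reached, and fix $y$. Note that $p_0\le1/2$. If $U_L\neq\emptyset$, then $p_{j+1}<p_j^\rho$ for all $j<L$, and so
$$1/|S|\le p_L<2^{-\rho^L}\le1/\Lambda .$$
This forces $\Lambda=2m$. Thus $p_L<1/(2m)$ in all cases, and the $2m$ sets $U_L$ have total size less than $|U|$. Some $u\in U$ lies in none of them, which means that $\|u-z\|_\infty\le2Lg$. A point of $Q$ that is passed to no recursive call is within $(2L+1)g$ of $z$, and hence within $(4L+1)g\le15L\delta$ of $u$. Step 3 passes on all of $Q$. So if the search ends without a report, then $S$ is a $15L\delta$-net.

Finally, we show by induction that a call with $U\ne\emptyset$ generates at most $2|U|^\rho-1$ calls with nonempty second argument, counting itself. In step 3 both new sets are nonempty proper subsets of $U$, and the bound follows from
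$$p_j^\rho+(1-p_{j+1})^\rho\le p_{j+1}+(1-p_{j+1})=1 .$$
In step 4 the count is at most $1+2(|U|-1)^\rho\le2|U|^\rho-1$. As each call directly makes at most $2m$ others, the lemma follows. ◀

► **Theorem 3.** *Let $\delta>0$ and let $L\ge1$ be an integer. Put $N=N_\delta(K)$ and $\rho=\lceil(\log\min\{2m,2N\})^{1/L}\rceil$. A $15L\delta$-net for $K$ of size at most $N$ can be found with $O(mN^{\rho+1})$ oracle calls, without knowledge of $N$. For $K=\mathrm{conv}(A)$ the running time is $N^{\rho+2}\cdot\mathrm{poly}$.*

**Proof.** Obtain a first point of $K$ from the oracle. Whenever a point is obtained, round it to a nearest point of the grid $(\delta/2)\mathbb Z^m$, add the result to $S$, and run $\mathrm{Search}(\mathbb R^m,S)$. Stop when no point is reported.

The unrounded points lie in $K$ and have pairwise distances at least $3\delta-\delta/4>2\delta$. No cube of radius $\delta$ contains two of them, so there are at most $N$ rounds. Apply Lemma 2 to each round. Because of the rounding, all finite endpoints of the boxes are multiples of $\delta/2$. Hence, for a matrix, all numbers have polynomial length and each call costs $N\cdot\mathrm{poly}$. ◀

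Together with Theorem 1, this solves both problems of Section 2 with error $\epsilon$ in time $N_\delta^4\cdot\mathrm{poly}$, where $\delta=\epsilon/(30\lceil\log\log 4m\rceil)$. Here $N_\delta$ is the cover number of $A$ or of $A+B$, respectively.

### 3.2 The Best Radius and the Approximate Rank

► **Corollary 4.** *Given $A$, $N$ and $L$, one can cover $\mathrm{conv}(A)$ by at most $N$ cubes of radius at most $30L\cdot r_N(A)$ in time $N^{\lceil(\log2m)^{1/L}\rceil+2}\cdot\mathrm{poly}$.*

**Proof.** Let $D$ be the diameter of $\mathrm{conv}(A)$, which we may assume is positive. Apply Theorem 3 with $\delta=D,D/2,D/4,\dots$, and abort a run when it finds its $(N+1)$st point. The first run is not aborted. The hull contains a segment of length $D$, so $r_N(A)\ge D/(2N)$, and some run among the first $O(\log(2NL))$ is aborted. If this first happens at $\delta$, then $r_N(A)\ge\delta$, while the preceding run produced a $30L\delta$-net. ◀

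Recall that $\mathrm{rank}_\delta(A)$ is the least rank of a matrix whose entries are within $\delta$ of those of $A$. For fixed accuracy and approximate rank $r$, the running times in [2] have $r\log n$ in the exponent. We can now remove the dependence of the exponent on $n$, at the price of an arbitrarily small power of $r$ and a constant factor in the error. No approximating matrix is needed.

► **Corollary 5.** *Let $A\in[-1,1]^{m\times n}$, $0<\delta\le1$ and $H=\mathrm{rank}_\delta(A)\log(5/\delta)$. A $30L\delta$-net for $A$ can be found in time $2^{O(H^{1+1/L})}\cdot\mathrm{poly}$.*

**Proof.** Let $B$ be an approximating matrix of rank $r=\mathrm{rank}_\delta(A)$. Its hull lies in a ball of radius 2 in an $r$-dimensional normed space. The usual volume bound gives $N_{2\delta}(A)\le N_\delta(B)\le(1+4/\delta)^r\le2^H$. Apply Theorem 3 at scale $2\delta$. ◀

## 4 Lower Bounds

By a *formula of size $s$* we mean a CNF formula with at most $s$ occurrences of literals, in which each clause has at most three literals and each variable occurs at most three times. By the sparsification lemma [14] and the standard reduction of the number of occurrences, ETH implies the following: there is a constant $\sigma\in(0,1]$, which we take to be rational, such that satisfiability of these formulas cannot be decided in time $O(2^{\sigma s})$. From now on $s$ is sufficiently large.

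When the indices of a matrix are partitioned into $k$ classes, we call a probability vector *balanced* if it gives each class mass $1/k$. All our lower bounds come from the following reduction, which is proved in Section 5.

► **Theorem 6.** *There are a constant $C_0$ and an algorithm that, given a formula $\varphi$ of size $s$, runs in time $2^{O(s^{0.9})}$ and does one of two things. Either it correctly declares $\varphi$ unsatisfiable, or it outputs a symmetric matrix $A$ with entries in $[0,1]$ and a partition of its indices into $k\le s^{0.3}$ nonempty classes, such that:*

1. *If $\varphi$ is satisfiable, then $N_{1/3}(A)\ge2^s$, and $q^TAq=1$ for some balanced $q$.*
2. *If $\varphi$ is unsatisfiable, then $p^TAq\le1/100$ for all balanced $p,q$, and*
$$\log N_\delta(A)\le C_0\,s^{1-\delta/80}\qquad\text{for all }\ \frac{1000}{\log s}\le\delta\le1 .$$

The entries of $A$ will have $O(\log s)$ bits.

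### 4.1 Approximating the Cover Number

We treat the two ends of the tradeoff together. Put $C=\max\{1000,\,80\log(16C_0/\sigma)\}$.

► **Definition 7.** A pair $(\delta,a)$ of functions of $n$ is *hard* if either

1. $a\ge2$ is a fixed integer and $\delta=C\log a/\log\log n$, or
2. $\delta\in(0,1]$ is a fixed rational and $a=(\log n)^{\delta/100}$.

► **Claim 8.** *Let $(\delta,a)$ be hard. From $s$ one can compute an integer $n\ge2^{s^{0.95}}$ such that $n^{2a}\le2^{\sigma s/2}$, and such that the matrix of Theorem 6 has $N_\delta(A)\le n$ whenever $\varphi$ is unsatisfiable.*

**Proof.** In the first case let $\log n=\lfloor\sigma s/(4a)\rfloor$. Then $C\log a/\log s\le\delta\le1$, so
$$\log N_\delta(A)\le C_0\,s\,a^{-C/80}\le\sigma s/(8a)\le\log n .$$
In the second case let $\log n=\lceil s^{1-\delta/90}\rceil$. This exceeds $C_0s^{1-\delta/80}$, and $a\log n=(\log n)^{1+\delta/100}=o(s)$. ◀

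Repeating rows and columns does not change cover numbers. We may therefore pad $A$ to an $n$-by-$n$ matrix, placing each copy of an index in the class of the original. This takes time $o(2^{\sigma s})$.

► **Theorem 9.** *Assume ETH, and let $(\delta,a)$ be hard. No algorithm running in time $O(n^a)$ distinguishes matrices $A\in[0,1]^{n\times n}$ with $N_\delta(A)\le n$ from those with $N_{1/3}(A)>n^a$. In particular, no such algorithm approximates $r_n(A)$ within a factor $1/(4\delta)$.*

**Proof.** By Claim 8, the padded matrix is of the first kind if $\varphi$ is unsatisfiable. Since $2^s>n^a$, it is of the second kind if $\varphi$ is satisfiable. The algorithm would thus decide satisfiability in time $O(2^{\sigma s})$. In the two cases we have $r_n(A)\le\delta$ and $r_n(A)\ge1/3$, respectively. ◀

The first kind of hard pair rules out ratio $\log\log n/(4C\log a)$ in time $O(n^a)$. The second rules out a constant ratio $R$ in time $n^{(\log n)^{1/(400R)}}$. Corollary 4, with $L=\Theta(\log\log n/\log a)$ and with $L=\lfloor R/30\rfloor$, gives the matching upper bounds stated in the introduction.

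### 4.2 Nets, Quadratic Optimization and Nash Equilibria

► **Theorem 10.** *Assume ETH, and let $(\delta,a)$ be hard. None of the following tasks can be performed on all $n$-by-$n$ inputs in time $O((nN)^a)$:*

1. *listing a $1/3$-net for $A\in[0,1]^{n\times n}$, where $N=N_\delta(A)$;*
2. *quadratic optimization with error $1/2$ for $A\in[0,1]^{n\times n}$, where $N=N_\delta(A)$;*
3. *the best Nash problem with error $1/20$, where $N$ is the cover number at scale $\delta$ of the sum of the payoff matrices.*

**Proof.** In each case we build an instance that has $N\le n$ if $\varphi$ is unsatisfiable, and run the supposed algorithm for the $O(n^{2a})$ steps that it would then need. If it does not finish, $\varphi$ is satisfiable. It remains to decide satisfiability when it does finish.

For the first task, use the padded matrix. A satisfiable formula requires a list of $2^s$ points, so finishing in time implies that $\varphi$ is unsatisfiable. For the second task, optimize over balanced vectors. The value found is at least $1/2$ if $\varphi$ is satisfiable, and at most $1/100$ otherwise.

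For the third task we enforce balance by a zero-sum game in the style of Althöfer [4], as is standard [8]. A strategy of either player is a pair consisting of an index of $A$ and a subset of $[k]$. Let
$$z(I,v)=\mathbf 1[\text{the class of }v\text{ is in }I]-|I|/k .$$
When the row player chooses $(u,I)$ and the column player chooses $(v,J)$, their payoffs are
$$\tfrac19A(u,v)\pm\tfrac49\big(z(I,v)-z(J,u)\big),$$
with the plus sign for the row player. These lie in $[-1,1]$. There are $2^{O(s^{0.9})}$ strategies, and we repeat them to reach $n$. The sum of the payoff matrices is $\frac29A$ with repeated rows and columns, so its cover numbers are at most those of $A$.

If $\varphi$ is satisfiable, let both players use the vector $q$ of Theorem 6 together with the empty set. Each receives $1/9$, and no deviation gives more. Thus $W^*\ge2/9$, and the algorithm returns a pair of welfare greater than $0.17$.

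Suppose that $\varphi$ is unsatisfiable, and take any $1/20$-Nash equilibrium. Let $p,q$ be its marginals on the indices of $A$, and let $w=p^TAq$. Let $\theta_1,\theta_2$ be the total variation distances from uniform of the two induced distributions on classes. Then $p$ and $q$ are within $\theta_1$ and $\theta_2$ of balanced vectors in total variation, so $w\le0.01+\theta_1+\theta_2$. By playing a balanced vector with the best set $I$, the row player can earn at least $\frac49\theta_2$. Likewise, the column player can earn at least $\frac49\theta_1$. Hence
$$\tfrac29w\ \ge\ \tfrac49(\theta_1+\theta_2)-0.1\ \ge\ \tfrac49(w-0.01)-0.1 ,$$
and the welfare $\frac29w$ is less than $0.11$. ◀

## 5 The Hard Matrices

This section proves Theorem 6. The matrix is the average of $\Theta(\log s)$ consistency matrices, which we call levels. Passing to the next level forgets half of the information in each row and column index.

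For an unsatisfiable formula, any vector $Aq$ turns out to be approximately determined by a list of rows and columns of total length $O(s)$. This alone is no better than writing down an assignment. However, if every item is recorded $\kappa$ levels later, the list shrinks by a factor $2^{\Omega(\kappa)}$, while the average changes by only $O(\kappa/\log s)$.

### 5.1 Encoding the Formula

We arithmetize $\varphi$ with tensor products of algebraic geometry codes, as in [7]. The PCP theorem is not used. Let $\mathbb F$ be the field with $17^2$ elements, and let $d=\lceil3s^{1/3}\rceil$.

► **Claim 11.** *There is a linear code $\mathcal C\subseteq\mathbb F^M$ of dimension $d$ and length $M\le272d$ with the following property. If $\mathcal D$ is the span of the coordinatewise products of between one and four words of $\mathcal C$, then every nonzero word of $\mathcal D$ has at most $M/2$ zeros.*

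**Proof.** Garcia and Stichtenoth [11] give, for each $G=17^j$ with $j\geq 1$, a curve over $\mathbb F$ of genus at most $G$ with more than $16G$ rational points. Choose $d\le G<17d$, and fix a rational point $O$. By the Riemann–Roch theorem, the functions with a pole of order at most $2G$ at $O$ and no other pole form a space of dimension greater than $G$. Evaluate a $d$-dimensional subspace at $M=16G$ other rational points. A nonzero linear combination of products of at most four such functions has at most $8G=M/2$ zeros. ◀

Such a code can be found by exhaustive search in time $2^{O(d^2)}$. We call the elements of $[M]$ *positions*, and call a set of positions *small* if its size is at most $M/2$. After permuting the positions, $\mathcal C$ has a basis $e_1,\dots,e_d$ whose restriction to $[d]$ is the standard basis. Let $\mathcal Z$ consist of the words of $\mathcal D$ that vanish on $[d]$.

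**Laying out the formula.** We give each occurrence of a literal its own cell in $[d]^3$, so that occurrences of the same variable share their first coordinate and occurrences in the same clause share their second.

To do this, distribute the variables evenly among the $d$ first coordinates. Each of these receives at most $d^2/9+3$ occurrences. So for each $b$, at any time, fewer than $d/3$ of the lines $(b,b',\cdot)$ have fewer than three free cells. We can therefore place the clauses one at a time, choosing for each a second coordinate that has room for all its literals. At least $26s$ cells remain free.

Now impose equations on an array $F:[d]^3\to\mathbb F$. Cells of the same variable must hold equal values. For each clause, the product of $F(\omega)-\beta_\omega$ over its cells $\omega$ must vanish, where $\beta_\omega$ is 1 for a positive literal and 0 for a negative one. A solution yields a satisfying assignment, by setting a variable to true when its value is 1. Conversely, if $\varphi$ is satisfiable then there are at least $2^s$ solutions, because the free cells are unconstrained.

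For an array $F$ and $h\in\{1,2\}$, let $F[h,x]\in\mathbb F^{d\times d}$ be obtained by fixing the $h$th coordinate to $x$ and letting the other two range over $[d]$. Each equation involves a single such slice, and each slice has at most $d^2$ equations. Thus the system has the form
$$P_{h,b}(F[h,b])=0\qquad(h\in\{1,2\},\ b\in[d]),\tag{1}$$
where each $P_{h,b}:\mathbb F^{d\times d}\to\mathbb F^{d\times d}$ is a polynomial map of degree at most three.

**Labels.** Recall that $\mathcal C_1\otimes\mathcal C_2\otimes\mathcal C_3$ consists of the arrays in which, for each $h$, all lines in direction $h$ belong to $\mathcal C_h$. A *candidate* is a triple of arrays on $[M]^3$,
$$F\in\mathcal C\otimes\mathcal C\otimes\mathcal C,\qquad E_1\in\mathcal Z\otimes\mathcal C\otimes\mathcal C,\qquad E_2\in\mathcal C\otimes\mathcal Z\otimes\mathcal C .$$
It *passes at position $x$* if
$$E_h[h,x]=\sum_{b=1}^de_b(x)\,P_{h,b}(F[h,x])\qquad\text{for }h=1,2.\tag{2}$$
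As a function of $x$, each entry on either side of (2) is a word of $\mathcal D$. For $x=b\in[d]$ the left side is zero, and (2) becomes (1).

Let $\Pi_x$ be the set of points of $[M]^3$ with some coordinate equal to $x$. It is a union of three planes, and (2) involves only values on $\Pi_x$. A *label at $x$* is the restriction to $\Pi_x$ of a candidate that passes at $x$. There are $2^{O(d^2)}$ labels, and they can be listed in time $2^{O(d^2)}$, since being the restriction of a candidate is a linear condition.

Two labels are *compatible* if they agree wherever both are defined. A *full labeling* is a choice of pairwise compatible labels, one at each position. The first part of the next lemma is the near-transitivity underlying the plane test of Raz and Safra [20].

► **Lemma 12.**

1. *If two labels are incompatible, then the positions that have a label compatible with both form a small set.*
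2. *If $\varphi$ is unsatisfiable, then every family of pairwise compatible labels occupies a small set of positions.*
3. *If $\varphi$ is satisfiable, then there are at least $2^s$ full labelings.*

**Proof.** For part 1, let labels at $x$ and $y$, possibly with $x=y$, differ at a point $\omega\in\Pi_x\cap\Pi_y$. At most two coordinates of $\omega$ are needed to witness this membership. Varying another coordinate gives a line through $\omega$ inside $\Pi_x\cap\Pi_y$. On this line, some component of the difference of the two labels is a nonzero word of $\mathcal D$. The $z$th point of the line lies in $\Pi_z$. So if a label at $z$ is compatible with both labels, then $z$ is a zero of this word.

For part 2, suppose that pairwise compatible labels occupy a set $Y$ that is not small. Restriction to $Y$ is then injective on $\mathcal D$, and hence on $\mathcal C$ and $\mathcal Z$. The labels combine to a single function on $\bigcup_{x\in Y}\Pi_x$. Let $G$ be one of its three components, and let $\mathcal C_1\otimes\mathcal C_2\otimes\mathcal C_3$ be the corresponding code.

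Each axis-parallel line that meets $Y^3$ lies in $\Pi_x$ for some $x\in Y$. So the restriction of $G$ to $Y^3$ belongs to the tensor product of the restricted codes, and extends to a word $G'\in\mathcal C_1\otimes\mathcal C_2\otimes\mathcal C_3$. On each plane of $\Pi_x$ with $x\in Y$, the arrays $G$ and $G'$ belong to the same twofold tensor product and agree on $Y\times Y$. By injectivity they agree on the entire plane.

Thus all the labels come from one candidate, which passes at every $x\in Y$. Both sides of (2) are words of $\mathcal D$, so this candidate passes everywhere. This gives a solution of (1), a contradiction.

For part 3, extend a solution of (1) to $F\in\mathcal C\otimes\mathcal C\otimes\mathcal C$. Each entry on the right side of (2) is then a word of $\mathcal Z$. Use (2) to define $E_h[h,x]$ for all $x$, and extend by $\mathcal C$ in the other two directions. The resulting candidate passes everywhere, and different solutions give different full labelings. ◀

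### 5.2 The Matrix

Put $T=\lfloor(\log s)/10\rfloor$ and $k=2^{3T}\le s^{0.3}$. A *level* is an integer $t$ with $T\le t<2T$. We group the labels by a disperser, as in reductions for the clique problem [9], except that ours must work at all levels at once.

► **Claim 13.** *There are sets $[M]\supseteq B_{i,T}\supseteq B_{i,T+1}\supseteq\dots\supseteq B_{i,2T-1}$, for $i\in[k]$, such that $|B_{i,t}|\le2^{1-t}M$ and, for every small set $Y$,*
$$\sum_{(i,t):\,B_{i,t}\subseteq Y}2^{-t}\le4 .$$

**Proof.** Choose $\xi_{i,x}\in[0,1]$ uniformly and independently, and let $B_{i,t}=\{x:\xi_{i,x}\le2^{-t}\}$. The expected sizes are at least $s^{1/3-1/5}$, so by the Chernoff bound all the size conditions hold with probability $1-o(1)$.

Fix a small set $Y$, a set $I\subseteq[k]$, and levels $(t_i)_{i\in I}$ with $\sum_i2^{-t_i}\ge2$. The probability that $B_{i,t_i}\subseteq Y$ for all $i\in I$ is at most $\exp(-\frac M2\sum_i2^{-t_i})\le e^{-M}$. There are at most $2^M(T+1)^k=2^{M+o(M)}$ such choices, so with probability $1-o(1)$ none of these events occurs.

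In that case, given $Y$, let $t_i$ be the first level with $B_{i,t_i}\subseteq Y$, for those $i$ where one exists. The sum in the claim is at most $2\sum_i2^{-t_i}<4$. ◀

These sets can also be found by exhaustive search, in time $(T+1)^{kM}2^{O(M)}=2^{O(d^2)}$.

We now define a graph. It has a *block* of vertices for each pair $(i,t)$. A vertex in this block is a choice of pairwise compatible labels, one at each position of $B_{i,t}$. We say that the vertex has *class* $i$ and *level* $t$. Both the block and the vertex have *weight* $2^{-t}$, and the weight of a set is the sum of the weights of its members. A vertex of level $t$ can be written down with
$$O(\log s+2^{-t}Md^2)=O(s2^{-t})\ \text{ bits.}\tag{3}$$

Two vertices, of any levels, are *adjacent*, written $u\sim v$, if all their labels are compatible. Every vertex is adjacent to itself, and distinct vertices of a block are not adjacent. Let $\Gamma(u)=\{v:v\sim u\}$.

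If $v$ has class $i$ and level at most $t$, let $v^t$ be the vertex of level $t$ obtained by restricting $v$ to $B_{i,t}$. Restricting either of two adjacent vertices keeps them adjacent.

Let $V_t$ be the set of vertices of level $t$. The rows and columns of our matrix are indexed by $V_T$, and
$$A(u,v)=\frac1T\sum_{t=T}^{2T-1}\mathbf 1[u^t\sim v^t].$$
By (3), it can be constructed in time $2^{O(s^{0.9})}$. If some class of $V_T$ is empty, then there is no full labeling, and the algorithm declares $\varphi$ unsatisfiable. We assume from now on that this does not happen.

► **Lemma 14.** *If $u\not\sim v$, then the blocks that meet $\Gamma(u)\cap\Gamma(v)$ have total weight at most 4. If $\varphi$ is unsatisfiable, then every clique has weight at most 4.*

**Proof.** By part 1 or part 2 of Lemma 12, respectively, the sets $B_{i,t}$ of all the blocks in question lie in one small set. A clique has at most one vertex in each block. Now apply Claim 13. ◀

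► **Lemma 15.** *If $\varphi$ is satisfiable, then $q^TAq=1$ for some balanced $q$, and $N_{1/3}(A)\ge2^s$.*

**Proof.** A full labeling determines pairwise adjacent vertices $v_1,\dots,v_k\in V_T$, one in each class. The uniform distribution $q$ on them satisfies $(Aq)(v_i)=1$ for all $i$, and so $q^TAq=1$.

Let $u_1,\dots,u_k$ and $q'$ come from a different full labeling. At some position the two labelings have different, and hence incompatible, labels. Any label that they share is compatible with both of these, so by Lemma 12 they coincide only on a small set. Let $t=2T-1$. Since $k2^{-t}>4$, Claim 13 gives a class $i$ with $v_i^t\ne u_i^t$.

If $A(v_i,u_j)>0$, then $u_j^t$ is a common neighbor of the nonadjacent vertices $v_i^t$ and $u_i^t$. By Lemma 14 this holds for at most $2^{t+2}$ values of $j$. Hence $(Aq')(v_i)\le2^{1-T}$, and $\|Aq-Aq'\|_\infty>2/3$. Different full labelings therefore need different cubes of radius $1/3$. ◀

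### 5.3 Vertices with Large Neighborhoods

For the rest of Section 5, $\varphi$ is unsatisfiable. The next lemma says that if a measure is well spread over the blocks, then few vertices are adjacent to much of it. Its last step is a weighted form of the Ramsey argument for graphs in which nonadjacent vertices have few common neighbors [16].

► **Lemma 16.** *Let $0<\eta\le1$. Let $\nu$ be a measure on the vertices, of total mass at most 1, that gives each block of level $t$ mass at most $2^{-t}\eta^2/8$. Then the set $W=\{u:\nu(\Gamma(u))\ge\eta\}$ has weight at most $24/\eta^3$.*

**Proof.** By Lemma 14, nonadjacent vertices satisfy $\nu(\Gamma(u)\cap\Gamma(v))\le\eta^2/2$. Let $I$ be a largest set of pairwise nonadjacent vertices in $W$, and let $r=|I|$. Put $f=\sum_{u\in I}\mathbf 1_{\Gamma(u)}$ and $X=\int f\,d\nu\ge r\eta$. By the Cauchy–Schwarz inequality,
$$X^2\le\int f^2\,d\nu\le X+r^2\eta^2/2\le X+X^2/2 .$$
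Thus $X\le2$ and $r\le2/\eta$. Note also that no block contains more than $r$ vertices of $W$.

Every vertex of $W$ is adjacent to a member of $I$. By Lemma 14, those adjacent to two or more members have total weight at most $\binom r2\cdot4r\le2r^3$.

For $u\in I$, the vertices of $W$ whose only neighbor in $I$ is $u$ form a clique. Otherwise, replacing $u$ by two nonadjacent such vertices would enlarge $I$. These $r$ cliques have total weight at most $4r$. Finally, $2r^3+4r\le24/\eta^3$. ◀

► **Corollary 17.** *If $p$ and $q$ are balanced, then $p^TAq\le25\cdot2^{-T/4}$.*

**Proof.** Let $t=2T-1$, so that $A(u,v)\le\mathbf 1[u^t\sim v^t]$. Apply Lemma 16 with $\eta=2^{-T/4}$ to the image $\nu$ of $q$ under $v\mapsto v^t$. This is allowed because each block of level $t$ has mass $1/k\le2^{-T}2^{-t}$. For the same reason, the image of $p$ gives $W$ mass at most $2^{-T}\cdot24/\eta^3=24\eta$. Hence $p^TAq\le\eta+24\eta$. ◀

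### 5.4 Bounding the Cover Number

Fix an integer $\kappa$ with $12\le\kappa\le T/2$. Given any probability vector $q$ on $V_T$, we describe $Aq$ approximately by a short string. The decoder knows the graph and $\kappa$, but not $q$.

Let $q_i$ be the mass of class $i$. At level $t$, call this class

- *heavy* if $q_i2^t>2^\kappa$,
- *light* if $q_i2^t\le2^{-\kappa}$,
- *medium* otherwise.

Split the sum
$$T\cdot(Aq)(u)=\sum_t\sum_{v\in V_T}q(v)\,\mathbf 1[u^t\sim v^t]=f_{\rm heavy}(u)+f_{\rm medium}(u)+f_{\rm light}(u)$$
according to the type of the class of $v$ at level $t$. Each class is medium at no more than $2\kappa$ levels, so
$$0\le f_{\rm medium}\le2\kappa.\tag{4}$$
We describe the heavy part by a list of columns, and the light part by a list of rows.

**The heavy part.** Here we use the VC dimension bound of [2]. The VC dimension of a 0/1 matrix is the largest size of a set of columns on which the rows display all possible patterns.

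► **Lemma 18** ([21, 17]; see [2, Lemma 17 and the proof of Theorem 18]). *Let $G$ be a 0/1 matrix of VC dimension at most $D$, where $D\ge1$, and let $0<\eta\le1$. Every point of $\mathrm{conv}(G)$ is within $\eta$ of an average of $O(D/\eta^2)$ columns of $G$, with repetitions allowed.*

► **Claim 19.** *Let $I\subseteq[k]$. The adjacency matrix of $V_t$, restricted to the columns whose class is in $I$, has VC dimension at most $2|I|+6T$.*

**Proof.** A vertex of block $(i,t)$ is a function on $\bigcup_{x\in B_{i,t}}\Pi_x$, and adjacency means agreement on the intersection of the domains. Consequently, the neighborhoods of two rows of the same class are equal or disjoint within any given class of columns.

Suppose that all patterns appear on $r$ columns, of which $r_i$ have class $i$. The rows of one class display at most $\prod_{i\in I}(r_i+1)$ patterns. Since $r_i+1\le2^{1+r_i/2}$, we get $2^r\le k\,2^{|I|+r/2}$. ◀

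► **Lemma 20.** *The function $f_{\rm heavy}$ can be described up to error 2 with $O(s2^{-\kappa/2})$ bits.*

**Proof.** For each level $t$ and each integer $j$ with $\kappa\le j<t$, let
$$I_{t,j}=\{i:2^j<q_i2^t\le2^{j+1}\},\qquad\mu_{t,j}=\sum_{i\in I_{t,j}}q_i .$$
For fixed $t$, these sets partition the heavy classes. We have $|I_{t,j}|\le\mu_{t,j}2^{t-j}$. For fixed $j$ the sets are disjoint, so $\sum_t\mu_{t,j}\le1$.

As a function of $u^t$, the contribution of $(t,j)$ to $f_{\rm heavy}(u)$ is $\mu_{t,j}$ times a convex combination of columns of the matrix in Claim 19, with $I=I_{t,j}$. Approximate this combination by Lemma 18 with $\eta=2^{-j/4}$. The total error is at most $\sum_{j\ge\kappa}2^{-j/4}\le1$. There are at most $2T^2$ pairs $(t,j)$, so rounding each $\mu_{t,j}$ to a multiple of $1/(2T^2)$ adds error at most 1.

We record the rounded numbers and the chosen columns. By (3), the number of bits is
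$$O\Big(\sum_{t}\sum_{\kappa\le j<t}\big(\mu_{t,j}2^{t-j}+T\big)\,2^{j/2}\,s2^{-t}\Big)=O\big(s2^{-\kappa/2}+sT2^{-T/2}\big).$$
The second term is absorbed by the first, because $\kappa\le T/2$. ◀

**The light part.** Applying Lemma 16 to each level separately would lose a power of $T$ in the description length, and this would spoil the threshold $\log\log n$. We apply it instead to measures that involve all the levels together.

► **Lemma 21.** *The function $f_{\rm light}$ can be described up to error $\kappa+3$ with $O(s2^{-\kappa})$ bits.*

**Proof.** Ignore the columns whose class is never light. For every other $v\in V_T$, let $\ell(v)$ be the last level at which its class is light. The class is then light at exactly the levels $t\le\ell(v)$. For a vertex $y$ of level $t$, put
$$g(y)=q\{v:\ \ell(v)\ge t,\ v^t\sim y\}\in[0,1],$$
so that $f_{\rm light}(u)=\sum_tg(u^t)$.

For each integer $\lambda\ge0$, define a measure $\nu_\lambda$ by moving the mass $q(v)$ to the vertex $v^{\ell(v)-\lambda}$, and discarding it if $\ell(v)-\lambda<T$. If block $(i,t)$ receives any mass, then class $i$ is light at level $t+\lambda$. The block therefore receives at most $2^{-\kappa-\lambda}2^{-t}$. Since $\kappa\ge12$, we have $8(\lambda+1)^4\le2^{\kappa+\lambda}$. So Lemma 16 applies with $\eta=(\lambda+1)^{-2}$, and the set
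$$W_\lambda=\{y:\nu_\lambda(\Gamma(y))\ge(\lambda+1)^{-2}\}$$
has weight at most $24(\lambda+1)^6$.

Form a list as follows. For each $\lambda$ and each $y\in W_\lambda$, say of level $t$, include the restriction $y^{t+\lambda+\kappa}$ if this level exists. The weight of the list is at most
$$\sum_{\lambda\ge0}24(\lambda+1)^6\,2^{-\lambda-\kappa}=O(2^{-\kappa}).$$
With each listed vertex $z$, say of level $t$, store the integer $\lfloor\sum_{t'\ge t}g(z^{t'})\rfloor$. By (3), all of this takes $O(s2^{-\kappa})$ bits.

The decoder estimates $f_{\rm light}(u)$ by the largest integer stored with a restriction of $u$, or by 0 if no restriction of $u$ is listed. The estimate never exceeds $f_{\rm light}(u)$. We must show that it is not much smaller, and may assume that $f_{\rm light}(u)\ge2$.

Let $\tau$ be the first level with $\sum_{t\le\tau}g(u^t)\ge2$. Let $c(v)$ be the number of levels $t\le\min\{\tau,\ell(v)\}$ with $u^t\sim v^t$. Then
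$$\sum_{\lambda\ge0}q\{v:c(v)>\lambda\}=\sum_vq(v)c(v)=\sum_{t\le\tau}g(u^t)\ge2>\sum_{\lambda\ge0}(\lambda+1)^{-2}.$$
Hence $q\{v:c(v)>\lambda\}\ge(\lambda+1)^{-2}$ for some $\lambda$.

If $c(v)>\lambda$, then $u^t\sim v^t$ at some level $t\le\min\{\tau,\ell(v)\}-\lambda$. Both $\tau-\lambda$ and $\ell(v)-\lambda$ are then levels, and restricting gives $u^{\tau-\lambda}\sim v^{\ell(v)-\lambda}$. It follows that $u^{\tau-\lambda}\in W_\lambda$.

By the choice of $\tau$, the levels $t<\tau+\kappa$ contribute at most $\kappa+2$ to $f_{\rm light}(u)$. If there are no further levels, we are done. Otherwise $u^{\tau+\kappa}$ is on the list, and the integer stored with it accounts for all the remaining levels up to error 1. ◀

**Proof of Theorem 6.** The running time was established in Sections 5.1 and 5.2. Part 1 is Lemma 15, and the bound on balanced vectors in part 2 is Corollary 17.

By (4) and Lemmas 20 and 21, every vector $T\cdot Aq$ is described up to error $3\kappa+5\le4\kappa$ by $O(s2^{-\kappa/2})$ bits. Decoding all strings of this length gives a net, so
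$$\log N_{4\kappa/T}(A)=O(s2^{-\kappa/2}).$$
Given $\delta\in[1000/\log s,\,1]$, take $\kappa=\lfloor\delta T/4\rfloor$. Then $12\le\kappa\le T/2$ and $\kappa/2\ge(\delta\log s)/80-1$. Thus $\log N_\delta(A)=O(s^{1-\delta/80})$, with an absolute implied constant. ◀

## 6 Conclusion and Open Problems

Every upper bound on the cover number, however it is proved, yields an algorithm whose running time is polynomial in that bound, at the price of a factor $O(\log\log m)$ in the accuracy. Under ETH this price is unavoidable, both for finding nets and for the optimization problems that nets are used to solve. If only a constant factor $R$ in accuracy may be lost, the exponent of the running time grows as $(\log m)^{\Theta(1/R)}$.

Our lower bound for games relies on the welfare requirement. We do not know whether *some* $\epsilon$-Nash equilibrium can be found in time polynomial in the input size and $N_{c\epsilon}(A+B)$, for an absolute constant $c>0$. The corresponding question is also open for the densest $k$-by-$k$ rectangle problem of [2], where no balance constraints are available. Finally, our hard matrices are not known to have small approximate rank, so it may be possible to replace $H^{1+1/L}$ by $H$ in Corollary 5 with $L$ constant.
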